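\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.4cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\newtheorem{Thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}[Thm]{Example}

\begin{document}

\title{Biquadratic Polynomials and Sums of Three Squares:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By Hilbert's theorem of 1888, three squares suffice for every positive semi-definite (PSD) ternary quartic. In 2025, Cui, Qi and Xu converted $m\times n$ biquadratic polynomials into tripartite quartics in $m+n-1$ variables, and deduced from Hilbert's theorem that three squares also suffice for every $2\times2$ PSD biquadratic polynomial. We prove their theorem in full without Hilbert's theorem or any substitute for it. The three squares come from one quadratic equation, one infimum, and the diagonalization of a quadratic form. We then give a second, independent argument, which uses Lagrange interpolation to recover the known bound of $m+1$ squares for $m\times 2$ PSD biquadratic polynomials.
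\end{abstract}

\section{Introduction}

A real polynomial is positive semi-definite (PSD) if it takes no negative value, and is SOS if it is a sum of squares of real polynomials. In 1888, Hilbert~\cite{Hi88} determined the degrees and numbers of variables for which the two notions agree for forms. The hardest of his positive results is that a PSD ternary quartic is a sum of three squares. Even the elementary proof found by Pfister and Scheiderer~\cite{PS12} in 2012 takes a full article.

This paper concerns $m\times n$ biquadratic polynomials
\begin{equation}\label{BQ}
f(\x,\y)=\sum_{i,j=1}^m\sum_{k,l=1}^n a_{ijkl}\,x_ix_jy_ky_l,
\qquad \x\in\R^m,\ \y\in\R^n,
\end{equation}
with real coefficients and $m\ge n\ge2$. For $n=2$, PSD implies SOS, by results of Terpstra~\cite{Te39} and Calder\'on~\cite{Ca73}. Choi's example~\cite{Ch75} shows that this fails for $m=n=3$. In 2025, Cui, Qi and Xu~\cite[Theorem~2.1]{CQX25} attached to $f$ a quartic form in $m+n-1$ variables which is PSD, or SOS, exactly when $f$ is. They concluded that a $2\times2$ PSD biquadratic polynomial is a sum of three squares.

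The difficulty of their theorem lies in this last assertion, for which they invoke Hilbert's theorem. The assertion also follows from the bound of $m+1$ squares for $n=2$. Blekherman, Plaumann, Sinn and Vinzant~\cite{BPSV19} proved that bound by extending Hilbert's topological method to varieties of minimal degree, and they credit an earlier unpublished observation of Leep. Hanselka and Sinn~\cite{HS19} proved it from Witt's local-global principle and a Cassels--Pfister theorem for matrices.

The shortest route we know from standard results has two stages. First, one obtains a PSD Gram matrix of $f$ from Finsler's lemma~\cite{Fi37}, a version of the S-lemma; see Marcellini~\cite{Ma84} for its application to the determinant, and~\cite{BSSV21} for its place in the theory of sums of squares. Second, one moves this matrix within the line of Gram matrices until it becomes singular. The work is in the first stage: the S-lemma is usually derived from Dines' convexity theorem and a separation argument~\cite{PT07}.

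In Section~\ref{sec2}, we use the same line of Gram matrices, but we name the singular PSD member at once and verify it with the single identity~\eqref{key}. The proof needs no prior SOS theorem, no convexity or separation theorem, no normal form, and no perturbation or separate treatment of polynomials with zeros. Its ingredients are classical. Comparing a quadratic form on the two sides of a quadric cone belongs to the theory of Finsler's lemma (compare~\cite{Ma84}), and the needed case of that lemma is proved along the way. The rotation of a pair of vectors in~\eqref{key} is the device of Sturm and Zhang~\cite{SZ03}. Our point is that together they prove the whole three-square statement in a few lines.

In Section~\ref{sec3}, we explain how to compute the three squares. In Section~\ref{sec4}, which is not needed for the main theorem, we give a short proof of the bound $m+1$. Section~\ref{sec5} lists some remaining questions.

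\section{Tripartite Quartic Polynomials and Three Squares}\label{sec2}

Write $\x'=(x_1,\dots,x_{m-1})^\top$ and $\y'=(y_1,\dots,y_{n-1})^\top$. Following~\cite{CQX25}, a quartic form in $(\x',\y',z)$ is \emph{tripartite} if it has degree at most two in $\x'$ and at most two in $\y'$. Here is the theorem of Cui, Qi and Xu.

\begin{Thm}\label{main}
Let $f$ be given by~\eqref{BQ}.
\begin{enumerate}
\item[(i)] The polynomial $h(\x',\y',z)=f\big((\x',z),(\y',z)\big)$ is a tripartite quartic form in $m+n-1$ variables. It is PSD if and only if $f$ is PSD, and it is a sum of $r$ squares if and only if $f$ is.
\item[(ii)] If $m=n=2$ and $f$ is PSD, then $f$ is a sum of three squares of bilinear forms.
\end{enumerate}
\end{Thm}

\begin{proof}
(i) This is the substitution of~\cite{CQX25}, with the degree count written out. Clearly $h$ is tripartite and inherits both properties from $f$. For the converses, note that
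\begin{equation}\label{back}
f(\x,\y)=x_m^2y_n^2\,h(\x'/x_m,\ \y'/y_n,\ 1)\qquad(x_my_n\ne0).
\end{equation}
If $h$ is PSD, then so is $f$, by continuity. If $h(\x',\y',1)=\sum_{k=1}^r q_k^2$, then each $q_k$ has degree at most one in $\x'$, since the parts of highest $\x'$-degree in a sum of real squares cannot cancel. The same holds for $\y'$. So the functions $x_my_n\,q_k(\x'/x_m,\y'/y_n)$ are bilinear forms, and by~\eqref{back} their squares add up to $f$.

(ii) The quadratic form $Q(Z)=\sum a_{ijkl}z_{ik}z_{jl}$ on real $2\times2$ matrices satisfies $Q(\x\y^\top)=f(\x,\y)$. Every singular matrix has the form $\x\y^\top$, so $Q\ge0$ on singular matrices.

Let $\det U=1$ and $\det V=-1$. Then $\det(uU+vV)=u^2+cuv-v^2$ for some $c\in\R$. Take a real root $t$ of $t^2-ct-1=0$. Both $U+tV$ and $tU-V$ are singular, and therefore
\begin{equation}\label{key}
(1+t^2)\big(Q(U)+Q(V)\big)=Q(U+tV)+Q(tU-V)\ge0.
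\end{equation}
It follows that
\[
\mu=\inf_{\det U=1}Q(U)
\]
is finite, and that $Q(V)+\mu\ge0$ whenever $\det V=-1$. Thus the quadratic form $R=Q-\mu\det$ is nonnegative on matrices of determinant $1$, $-1$ and $0$. By scaling, it is PSD.

Let $\delta\ge0$ be the least eigenvalue of $R$. If $\det U=1$, then
\[
Q(U)-\mu=R(U)\ge\delta\sum_{i,k}u_{ik}^2\ge2\delta\det U=2\delta,
\]
so $\delta=0$ by the definition of $\mu$. Diagonalizing $R$, a form in four variables, gives $R=L_1^2+L_2^2+L_3^2$ with $L_1,L_2,L_3$ linear. Hence $f(\x,\y)=R(\x\y^\top)=\sum_{k=1}^3L_k(\x\y^\top)^2$.
\end{proof}

\section{Decompositions of $2\times2$ Biquadratic Polynomials}\label{sec3}

The proof also tells us how to find the squares. Since $\det$ is a nondegenerate quadratic form, the symmetric $4\times4$ matrix of $Q-\gamma\det$ has a determinant of degree four in $\gamma$, and $\mu$ is one of its roots. So one tests at most four values of $\gamma$, keeps one for which $Q-\gamma\det$ is PSD, and completes squares. This works for every pattern of coefficients, including the one left aside in the constructions of~\cite[Section~4]{CQX25}.

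\begin{example}
The last example of~\cite{CQX25} is
\[
f=\tfrac65x_1^2y_1^2+x_1^2y_2^2+x_2^2y_1^2+6x_2^2y_2^2-2x_1^2y_1y_2-2x_1x_2y_1^2,
\]
which is decomposed there numerically into four squares. Here
\[
Q=\tfrac65z_{11}^2+z_{12}^2+z_{21}^2+6z_{22}^2-2z_{11}z_{12}-2z_{11}z_{21}
\]
and
\[
Q-2\det=(z_{12}+z_{21}-z_{11})^2+\tfrac15(z_{11}-5z_{22})^2+z_{22}^2 .
\]
The last form vanishes at $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, so $\mu=2$, and
\[
f=(x_1y_2+x_2y_1-x_1y_1)^2+\tfrac15(x_1y_1-5x_2y_2)^2+(x_2y_2)^2 .
\]
\end{example}

In general, three squares cannot be replaced by two~\cite[Theorem~5.1]{QCX26}.

\section{$m\times2$ Biquadratic Polynomials}\label{sec4}

For $m\ge3$ the Gram matrices no longer form a line, and we argue differently. The following theorem is known~\cite{BPSV19,HS19}; see also~\cite{QCX25} for $m=3$. Factoring a matrix polynomial by means of its eigenvectors is a classical method~\cite{GLR82}. Gift and Woerdeman~\cite{GW23} use it for real PSD matrix polynomials whose determinant has only roots of even multiplicity, and the roots of the determinant also govern the factorizations in~\cite{HS19}. We have not seen elsewhere the interpolation argument below, which produces the one extra square directly. For $m=2$ it is a second proof of Theorem~\ref{main}(ii).

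\begin{Thm}\label{mtwo}
Every $m\times2$ PSD biquadratic polynomial $f$ is a sum of $m+1$ squares of bilinear forms.
\end{Thm}

\begin{proof}
Write $f(\x,(s,1))=\x^\top M(s)\x$, where $M(s)=s^2A+sB+C$ has real symmetric coefficients, and let $D(s)=\det M(s)$. Assume first that $f(\x,\y)>0$ for all nonzero $\x$ and $\y$, and that the roots of $D$ are simple. Then $A$ is positive definite, and $D$ has leading coefficient $\det A$ and $2m$ nonreal roots $\lambda_1,\dots,\lambda_{2m}$.

The adjugate of $M(\lambda_j)$ is symmetric of rank at most one, so there is $\w_j\in\C^m$ with
\[
\w_j\w_j^\top=-\frac{\adj M(\lambda_j)}{D'(\lambda_j)^2}.
\]
We choose conjugate vectors for conjugate roots. The formulas $D'=\tr(M'\adj M)$ and $M\adj M=DI$ give
\[
\w_j^\top M'(\lambda_j)\w_j=-1/D'(\lambda_j),\qquad M(\lambda_j)\w_j=0 .
\]
Consequently,
\begin{equation}\label{orth}
\w_j^\top M(s)\w_k-(s-\lambda_j)(s-\lambda_k)\,\w_j^\top A\w_k=
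\begin{cases}
0,&j\ne k,\\
(\lambda_j-s)/D'(\lambda_j),&j=k.
\end{cases}
\end{equation}
Indeed, the left side has degree at most one in $s$ and vanishes at $\lambda_j$ and $\lambda_k$, and for $j=k$ its derivative at $\lambda_j$ is $-1/D'(\lambda_j)$.

For $p\in\R[t]$, let $W(p)=\sum_jp(\lambda_j)\w_j$, which is a real vector. Suppose that $\deg p<m$, and let $p_{m-1}$ be the coefficient of $t^{m-1}$ in $p$. Comparing coefficients of $t^{2m-1}$ in the Lagrange interpolation formula for $(t-s)p(t)^2$ at the nodes $\lambda_j$, we get
\[
\sum_j\frac{(\lambda_j-s)p(\lambda_j)^2}{D'(\lambda_j)}=\frac{p_{m-1}^2}{\det A}.
\]
Now multiply~\eqref{orth} by $p(\lambda_j)p(\lambda_k)$ and sum over $j$ and $k$. For real $s$ the result is
\begin{equation}\label{formula}
f\big(W(p),(s,1)\big)=\big\|A^{1/2}\big(sW(p)-W(tp)\big)\big\|^2+\frac{p_{m-1}^2}{\det A}.
\end{equation}

The map $W$ is injective on polynomials of degree less than $m$. Otherwise, take a nonzero $p$ of largest degree less than $m$ with $W(p)=0$. By~\eqref{formula}, $p_{m-1}=0$ and $W(tp)=0$, so $tp$ contradicts the choice of $p$. Hence each $\x\in\R^m$ equals $W(p)$ for a unique $p$ of degree less than $m$. Both $T\x=W(tp)$ and $\ell(\x)=p_{m-1}/\sqrt{\det A}$ are linear in $\x$. Homogenizing~\eqref{formula} gives $m+1$ squares:
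\[
f(\x,\y)=\big\|A^{1/2}(y_1\x-y_2T\x)\big\|^2+\big(y_2\,\ell(\x)\big)^2 .
\]

For an arbitrary PSD $f$, consider
\[
f_\varepsilon=(1-\varepsilon)f+\varepsilon\sum_{k=1}^mx_k^2(y_1^2+k^2y_2^2),\qquad 0<\varepsilon\le1,
\]
which is positive for all nonzero $\x$ and $\y$. The discriminant of the corresponding $D$ is a polynomial in $\varepsilon$ that does not vanish at $\varepsilon=1$. So $f_\varepsilon$ is a sum of $m+1$ squares of bilinear forms for all small $\varepsilon>0$. The coefficient of $x_iy_j$ in any of these forms has square at most $f_\varepsilon(\e_i,\e_j)$, where $\e_i,\e_j$ are coordinate vectors. Thus the forms converge along a sequence $\varepsilon\to0$, and the squares of their limits add up to $f$.
\end{proof}

\section{Conclusions and Remaining Questions}\label{sec5}

The theorem of Cui, Qi and Xu does not need Hilbert's theorem. One regards a $2\times2$ PSD biquadratic polynomial as a quadratic form $Q$ on matrices and subtracts $\mu\det$, where $\mu$ is the infimum of $Q$ on matrices of determinant one. What remains is PSD of rank at most three.

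For $m\times2$ polynomials, our formula is explicit when $f$ is strictly positive and $D$ has simple roots. Is there an equally short formula that covers all cases without a limit? For $m\times3$ SOS biquadratic polynomials with $m\ge3$, Blekherman, Dunbar and Zhou~\cite{BDZ26} recently showed that the largest number of squares needed is $2m$. Can their upper bound also be proved by elementary linear algebra?

\begin{thebibliography}{99}

\bibitem{BDZ26} G. Blekherman, A. Dunbar and K. Zhou, Pythagoras numbers of biquadratic forms, arXiv:2612.06574, 2026.

\bibitem{BPSV19} G. Blekherman, D. Plaumann, R. Sinn and C. Vinzant, Low-rank sum-of-squares representations on varieties of minimal degree, \emph{Int. Math. Res. Not.} (2019) 33--54; arXiv:1606.04387.

\bibitem{BSSV21} G. Blekherman, R. Sinn, G. G. Smith and M. Velasco, Sums of squares: a real projective story, arXiv:2101.05773, 2021.

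\bibitem{Ca73} A. P. Calder\'on, A note on biquadratic forms, \emph{Linear Algebra Appl.} 7 (1973) 175--177.

\bibitem{Ch75} M.-D. Choi, Positive semidefinite biquadratic forms, \emph{Linear Algebra Appl.} 12 (1975) 95--100.

\bibitem{CQX25} C. Cui, L. Qi and Y. Xu, Positive semidefinite and sum of squares biquadratic polynomials, arXiv:2506.17260, 2025.

\bibitem{Fi37} P. Finsler, \"Uber das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen, \emph{Comment. Math. Helv.} 9 (1936/37) 188--192.

\bibitem{GW23} S. Gift and H. J. Woerdeman, Real factorization of positive semidefinite matrix polynomials, arXiv:2301.13776, 2023.

\bibitem{GLR82} I. Gohberg, P. Lancaster and L. Rodman, \emph{Matrix Polynomials}, Academic Press, 1982.

\bibitem{HS19} C. Hanselka and R. Sinn, Positive semidefinite univariate matrix polynomials, \emph{Math. Z.} 292 (2019) 83--101; arXiv:1707.08261.

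\bibitem{Hi88} D. Hilbert, \"Uber die Darstellung definiter Formen als Summe von Formenquadraten, \emph{Math. Ann.} 32 (1888) 342--350.

\bibitem{Ma84} P. Marcellini, Quasiconvex quadratic forms in two dimensions, \emph{Appl. Math. Optim.} 11 (1984) 183--189.

\bibitem{PS12} A. Pfister and C. Scheiderer, An elementary proof of Hilbert's theorem on ternary quartics, \emph{J. Algebra} 371 (2012) 1--25.

\bibitem{PT07} I. P\'olik and T. Terlaky, A survey of the S-lemma, \emph{SIAM Rev.} 49 (2007) 371--418.

\bibitem{QCX25} L. Qi, C. Cui and Y. Xu, The SOS rank of biquadratic forms, arXiv:2507.16399, 2025.

\bibitem{QCX26} L. Qi, C. Cui and Y. Xu, Sum of squares decompositions and rank bounds for biquadratic forms, arXiv:2601.04965, 2026.

\bibitem{SZ03} J. F. Sturm and S. Zhang, On cones of nonnegative quadratic functions, \emph{Math. Oper. Res.} 28 (2003) 246--267.

\bibitem{Te39} F. J. Terpstra, Die Darstellung biquadratischer Formen als Summen von Quadraten mit Anwendung auf die Variationsrechnung, \emph{Math. Ann.} 116 (1939) 166--180.

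\end{thebibliography}

\end{document}
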